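# Edge-free Images on the Pixel Grid: Failure of Bernstein's Theorem and a Sharp Growth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-guided image enhancement labels edges by the mean curvature of the image graph. In the continuous plane, Bernstein's theorem says that this label vanishes everywhere only for affine images. We ask whether the same holds on the pixel grid, and show that it does not. Every consistent discretization of the area by linear difference stencils, in every dimension $n\ge2$, has a non-affine entire solution of at most exponential growth. For the standard planar scheme we then find the growth threshold. A solution of subexponential growth is affine as soon as its gradient is bounded, or its values grow at most linearly, on a positive fraction of the pixels. This fails under the bound $e^{\varepsilon|x|}$ for every $\varepsilon>0$. Finally, we determine all lattice orientations in which a non-affine straight edge can escape detection.

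## I. Introduction

Dark images have weak gradients, so recent enhancement methods train a network to predict the edges of the well-lit scene. Following [2], Huang, Wu and Zeng [1] generate the training labels with the indicator
$$G=\operatorname{div}\frac{\nabla S}{\sqrt{1+|\nabla S|^2}}. \tag{1}$$
They note that the 45-degree ramp $S=x+y$ has $G=0$. They argue that discretization, together with finite contrast and noise, removes such blind spots in practice. This raises a question: *which images on the grid have an identically zero edge label?*

In the continuum the answer is classical, since $G=0$ is the minimal surface equation. Entire solutions on $\mathbb R^2$ are affine [3]. This remains true up to dimension seven [4] and fails from dimension eight on [5]. For anisotropic integrands, Yang [6] recently proved that non-affine solutions have at least a power rate of gradient growth.

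Less is known on lattices. He and Hua [7] classified the perimeter-minimizing subsets of $\mathbb Z^2$, where the perimeter counts edges. Buhovsky, Logunov, Malinnikova and Sodin [8] proved that a discrete harmonic function bounded on almost all of $\mathbb Z^2$ is constant. The form of our rigidity theorem is modeled on theirs. Neither work treats (1), and we know of no earlier Bernstein theorem or counterexample for its finite-difference versions. Table I compares the settings.

**Table I. Rigidity results for entire solutions.**

| Work | Problem | Rigidity | Other solutions |
|---|---|---|---|
| [3]–[5] | (1) on $\mathbb R^n$ | affine for $n\le7$ | exist for $n\ge8$ |
| [7] | edge perimeter on $\mathbb Z^2$ | full classification | many families |
| [8] | harmonic on $\mathbb Z^2$ | constant if bounded on a $1-\varepsilon$ portion | bounded on $3/4$ |
| This paper | discretized (1) | standard planar scheme: affine if subexponential and linearly bounded on any positive portion | every scheme, every $n\ge2$ |

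Our contributions are as follows.

- Bernstein's theorem fails for every scheme in a class that includes one-sided and central differences and linear finite elements (Theorem 1).
- For the standard scheme, exponential growth is the exact threshold among images that are not steep on almost all pixels (Theorems 1 and 2).
- For that scheme, undetected non-affine straight edges exist in all lattice orientations except three, and none has subexponential growth (Theorem 3).

Section II fixes the discretizations, and Section III describes the construction. Section IV contains the theorems and their proofs. Section V gives explicit examples, and Section VI concludes.

## II. Related Works

### A. Edge indicator

We use unit grid spacing, which can be arranged by rescaling $S$. Write
$$\nabla_i^+S(x)=S(x+e_i)-S(x),\qquad \nabla_i^-S(x)=S(x)-S(x-e_i).$$
In [1] the divergence is a forward difference, and the discrete gradient is not specified. The adjoint choice is the backward difference, which gives
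$$W=\sqrt{1+|\nabla^-S|^2},\qquad p=\frac{\nabla^-S}{W},\qquad G(S)=\nabla_1^+p_1+\nabla_2^+p_2. \tag{2}$$
After the reflection $x\mapsto-x$, this is the standard gradient–divergence pair of [9]. Its directional bias in total variation problems is well documented [10], [11]. Two other choices of gradient are treated in Section V-B.

We call $S:\mathbb Z^2\to\mathbb R$ *edge-free* if $G(S)=0$. Equivalently,
$$\sum_x p\cdot\nabla^-\varphi=0\quad\text{for all finitely supported }\varphi. \tag{3}$$

### B. Preliminaries

**Definition 1 (Schemes).** A *stencil* on $\mathbb Z^n$ is an operator $DS(x)=\sum_{y\in Y}D_yS(x+y)$, with $Y$ finite and $D_y\in\mathbb R^M\setminus\{0\}$, such that $|DS|=|\xi|$ whenever $S(x)=\xi\cdot x+\text{const}$. In particular, $\sum_yD_y=0$.

A *scheme* $\mathcal D$ consists of stencils $D^1,\dots,D^J$ and weights $\alpha_j>0$ with sum one. Put $W^j=\sqrt{1+|D^jS|^2}$ and $P^j=D^jS/W^j$. The curvature of the scheme is minus the first variation of $\sum_x\sum_j\alpha_jW^j$, namely
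$$G_{\mathcal D}(S)(x)=-\sum_j\alpha_j\sum_yD^j_y\cdot P^j(x-y).$$

The single stencil $\nabla^-$ gives (2). The stencils $\nabla^+$ and $\nabla^-$ with weights $1/2$ give the exact area of the piecewise linear interpolant on a uniform triangulation.

**Definition 2 (Growth and density).** An image has *subexponential growth* if $\log(1+|S(x)|)=o(|x|)$. Let $B_R=\{x\in\mathbb Z^2:|x|\le R\}$. The *upper density* of $Z\subset\mathbb Z^2$ is $\limsup_{R\to\infty}|Z\cap B_R|/|B_R|$.

We also use a lattice version of the conjugate function in Calabi's correspondence between minimal and maximal graphs [12]. If $S$ is edge-free, then $q=(-p_2,p_1)$ satisfies $\nabla_2^+q_1=\nabla_1^+q_2$. Hence there is a function $\psi$ with
$$\psi(0)=0,\qquad \nabla^+\psi=q,\qquad |q|^2=1-W^{-2}. \tag{4}$$
Since $Wq=(-\nabla_2^-S,\nabla_1^-S)$, summation by parts gives
$$\sum_xWq\cdot\nabla^+\Phi=0\quad\text{for all finitely supported }\Phi. \tag{5}$$

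## III. Edge-free Model with Algorithm

### A. Straight edges

A *straight edge* is an image $S(x)=U(m\cdot x)$, where $m\in\mathbb Z^n$ has coprime entries. Write $k=m\cdot x$, and define the slope $s(k)=|m|\,(U(k+1)-U(k))$. Then $S$ is affine exactly when $s$ is constant.

Summation by parts gives
$$D^jS(x)=(A^js)(k):=\sum_iA^j_i\,s(k+i),\qquad A^j_i=\frac1{|m|}\sum_{y:\ m\cdot y>i}D^j_y .$$
Fix $r$ such that $A^j_i=0$ for $|i|>r$ and all $j$. By Definition 1,
$$a^j:=\sum_iA^j_i=\frac1{|m|}\sum_y(m\cdot y)D^j_y$$
is a unit vector. Regard $W^j$ and $P^j$ as functions of $k$, and define the *flux*
$$F(k)=\sum_j\alpha_j\sum_iA^j_i\cdot P^j(k-i).$$
Since $\sum_{m\cdot y=i}D^j_y=|m|(A^j_{i-1}-A^j_i)$, we have
$$G_{\mathcal D}(S)=|m|\,\big(F(k)-F(k-1)\big). \tag{6}$$
Thus we seek a non-constant slope with constant flux.

### B. The proposed construction

A constant slope $s$ has flux $s/\sqrt{1+s^2}$. The only constant slope with flux $c\in(0,1)$ is therefore $s_c=c/\sqrt{1-c^2}$. We measure local steepness by
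$$V(k)=\sum_j\sum_{|i|\le r}W^j(k+i),$$
and write $V_c$ for its value when $s\equiv s_c$. For $N$-periodic slopes, let
$$E(s)=\sum_{k=1}^N\Big(\sum_j\alpha_jW^j(k)-c\,s(k)\Big).$$

> **Algorithm 1** (Construction of an undetected edge).
> Choose $c<1$ close to $1$. For $N=4,8,12,\dots$:
> 1. For each $\beta\ge s_c$, minimize $E$ over $N$-periodic slopes with $s(0)=\beta$.
> 2. Choose $\beta$ so that $\max_{N/4\le k\le3N/4}V(k)=2V_c$.
> 3. Translate the minimizer so that a point attaining this maximum moves to $0$. Call the result $s_N$.
>
> Output a pointwise limit of a subsequence of $(s_N)$.

**Remark 1.** The following observation motivates the construction. In the continuum, the flux of a steep increasing profile tends to $1$. On the grid, the gradient of an exponential profile is generally tilted away from the normal, so its flux stays below $1$. It can then match the flux of a plane of finite slope.

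## IV. Convergence and Rigidity Results

We first show that Algorithm 1 converges, under the following condition on the orientation.

**Assumption 1.** For each $j$, the numbers $m\cdot y$, with $y$ in the support of $D^j$, are distinct, and $a^j$ is parallel to none of the vectors $D^j_y$.

The map $\xi\mapsto\sum_y(\xi\cdot y)D^j_y$ is injective. So for $n\ge2$, the vectors violating Assumption 1 lie in finitely many proper subspaces. Every scheme therefore has an admissible $m$, and for $n=2$ only finitely many orientations are excluded.

In the next two lemmas, constants depend only on the scheme and on $m$.

**Lemma 1.** *Let $m$ be any orientation and $0\le c<1$. If $F\ge c$ on $\mathbb Z$, then $|P^j(k)-a^j|\le C(1-c)^{1/4}$ for all $j$ and $k$.*

*Proof.* Put $\tau=\sqrt{1-c}$ and $Q^j=a^j-P^j$. Since $|P^j|\le1=|a^j|$, we have $a^j\cdot Q^j\ge|Q^j|^2/2$. Moreover,
$$\sum_j\alpha_j\sum_iA^j_i\cdot Q^j(k-i)=1-F(k)\le\tau^2 .$$
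Multiply by $\eta(k)=e^{-\tau|k-k_0|}$ and sum over $k$. Because $|\sum_iA^j_i\eta(k+i)-a^j\eta(k)|\le C\tau\eta(k)$, we obtain
$$\sum_k\eta\sum_j\alpha_j\Big(\tfrac12|Q^j|^2-C\tau|Q^j|\Big)\le\tau^2\sum_k\eta .$$
Young's inequality and $\sum\eta\le3/\tau$ give $\sum_k\eta\sum_j\alpha_j|Q^j|^2\le C\tau$. The term $k=k_0$ yields the claim. ∎

**Lemma 2.** *Under Assumption 1, there are $c_0\in(0,1)$ and $C$ such that $F\ge c_0$ on $\mathbb Z$ implies $V(k\pm1)\le CV(k)$ for all $k$.*

*Proof.* Fix $j$ and omit it from the notation. Let $i_-=\min_y m\cdot y$ and $i_+=\max_y m\cdot y-1$, so that $A_i=0$ outside $[i_-,i_+]$.

By Assumption 1, each of $A_{i_-}$ and $A_{i_+}$ is a nonzero multiple of a single $D_y$. Hence neither is parallel to $a$, and in particular $i_-<i_+$. Choose a unit vector $b\perp a$ with $b\cdot A_{i_-}\ne0$ and $b\cdot A_{i_+}\ne0$.

Scalar convolutions commute, so
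$$\sum_i(b\cdot A_i)\,(a\cdot As)(k+i)=\sum_i(a\cdot A_i)\,(b\cdot As)(k+i).$$
Substituting $As=WP$ gives $\sum_{i=i_-}^{i_+}\gamma_i(k)W(k+i)=0$, where
$$\gamma_i(k)=(b\cdot A_i)\,a\cdot P(k+i)-(a\cdot A_i)\,b\cdot P(k+i).$$
By Lemma 1, $\gamma_i(k)=b\cdot A_i+O((1-c_0)^{1/4})$. For $c_0$ close to $1$, the two end coefficients are thus bounded away from zero.

Each value of $W$ is therefore at most $C$ times the sum of the $2r$ preceding values, and likewise for the $2r$ following values. Summing over $j$ proves the lemma. ∎

**Theorem 1.** *(i) Consider any scheme on $\mathbb Z^n$, $n\ge2$, and any $m$ satisfying Assumption 1. There is a non-affine straight edge $S=U(m\cdot x)$ such that $G_{\mathcal D}(S)=0$, $|S(x)|\le Ce^{C|x|}$, and all $D^jS$ are bounded on a half-space.*

*(ii) For the indicator (2) and every $\varepsilon>0$, there is a non-affine edge-free image $S=U(x_1-x_2)$ with $U$ strictly increasing and $|S(x)|\le C_\varepsilon e^{\varepsilon|x|}$. On a half-plane, $\nabla^-S$ is bounded and $|S(x)|\le C_\varepsilon(1+|x|)$.*

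*Proof.* Take $b$ from the proof of Lemma 2, for $j=1$. The convolution $b\cdot A^1$ has nonzero end coefficients, so it can be solved recursively in both directions. Consequently,
$$|A^1s(k)|\le C_1^{|k|+1}\ \ \forall k\quad\Longrightarrow\quad|s(k)|\le C_2^{|k|+1}\Big(1+\max_{|i|\le r}|s(i)|\Big)\ \ \forall k, \tag{7}$$
where $C_2$ depends only on $C_1$, the scheme and $m$.

Let $\mathcal K=\{s:A^js=0\text{ for all }j\}$. A nonzero element of $\mathcal K$ is not constant, because $a^j\neq0$. It has zero flux and grows at most exponentially by (7), so it already proves (i). Assume from now on that $\mathcal K=\{0\}$, and fix $c\in[c_0,1)$.

*Step 1: the periodic problem.* Over one period, $\sum s=\sum a^j\cdot A^js\le\sum W^j$. Hence $E\ge(1-c)\sum_k\sum_j\alpha_jW^j$. As $s\mapsto(A^js)_j$ is injective, $E$ is coercive and strictly convex. The constrained minimizer $s$ is therefore unique and depends continuously on $\beta$.

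We have $\partial E/\partial s(k)=F(k)-c$. Thus the constant $s_c$ is the unconstrained minimizer, and the constrained minimizer satisfies $F(k)=c$ for $k\notin N\mathbb Z$. Monotonicity of $\nabla E$ gives
$$(F(0)-c)(\beta-s_c)\ge0 .$$
So $F\ge c$ everywhere, and Lemma 2 applies with a constant independent of $N$ and $\beta$.

*Step 2: the choice of $\beta$.* At $\beta=s_c$ we have $V\equiv V_c$. As $\beta\to\infty$, injectivity gives $\max V\to\infty$. Lemma 2 and periodicity then give $\min V\to\infty$. By continuity, step 2 of Algorithm 1 can be carried out. The translated slope $s_N$ satisfies
$$V(0)=2V_c,\qquad V(k)\le2V_cC^{|k|},\qquad F(k)=c\ \text{ for }|k|<N/4 .$$
In addition, $V\le2V_c$ on $[0,N/4]$ or on $[-N/4,0]$.

*Step 3: the limit.* Let $\rho_N=\max_{|i|\le r}|s_N(i)|$. If $\rho_N\to\infty$ along a subsequence, then by (7) a further subsequence of $s_N/\rho_N$ converges pointwise to a nonzero element of $\mathcal K$. This is impossible, so $\rho_N$ is bounded.

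By (7), a subsequence of $s_N$ converges pointwise to a slope $s$ of at most exponential growth. It satisfies $F\equiv c$, $V(0)=2V_c$, and $V\le2V_c$ on a half-line. A constant slope with flux $c$ has $V\equiv V_c$, so $s$ is not constant. By (6), this proves (i).

For (ii), take $m=(1,-1)$, which satisfies Assumption 1. Here
$$As(k)=\frac{(s(k-1),\,-s(k))}{\sqrt2},\qquad a=\frac{(1,-1)}{\sqrt2},\qquad\mathcal K=\{0\}.$$
By Lemma 1, both $s(k-1)/W(k)$ and $s(k)/W(k)$ equal $1+O((1-c)^{1/4})$. For $c$ close to $1$, it follows that $s>0$ and $|\log(s(k)/s(k-1))|\le\varepsilon/2$. Since $|k|\le\sqrt2|x|$, the growth bound follows. Finally, $s$ is bounded on the half-line where $V\le2V_c$. ∎

We now turn to rigidity. For the rest of this section the indicator is (2), and constants may depend on $S$. The next lemma is a Caccioppoli argument for the differenced equation. It rests on a classical monotonicity identity for the minimal surface operator, used for example in [13].

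**Lemma 3.** *If $S$ is edge-free and $\sum_{B_R}W\le CR^2$ along a sequence $R\to\infty$, then $S$ is affine.*

*Proof.* Fix $h\in\{e_1,e_2\}$, and let a prime denote translation by $h$. Put
$$v=S'-S,\qquad \pi=p'-p,\qquad \Omega=W+W',\qquad \nu=(p,W^{-1}).$$
Since $|\nu|=1$ and $W\nu=(\nabla^-S,1)$,
$$H:=\pi\cdot\nabla^-v=\tfrac12\Omega\,|\nu'-\nu|^2\ge\tfrac12\Omega\,|\pi|^2 .$$
Also $|v|\le W'$ and $|\nabla_i^-v|\le\Omega$, so $|v(x-e_i)|\le2\Omega(x)$.

Choose $0\le\eta\le1$ with $\eta=1$ on $B_{R/4}$, $\eta=0$ outside $B_{R/2}$, and $|\nabla^-\eta|\le C/R$. Apply (3) to $S'$ and $S$ with $\varphi=\eta^2v$, and subtract. The product rule
$$\nabla_i^-(\eta^2v)(x)=\eta^2(x)\nabla_i^-v(x)+v(x-e_i)\nabla_i^-(\eta^2)(x)$$
gives
$$\sum\eta^2H\le C\sum\Omega\,|\pi|\,|\nabla^-(\eta^2)|. \tag{8}$$
We have $|\nabla^-(\eta^2)|\le C(\eta/R+R^{-2})$ and $|\pi|\le2$. Cauchy–Schwarz and the hypothesis therefore give $\sum\eta^2H\le C(\sum\eta^2H)^{1/2}+C$. Hence $\sum_{\mathbb Z^2}H<\infty$.

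Now return to (8). Since $|\nabla^-(\eta^2)|\le C/R$, and it vanishes on $B_{R/4-1}$,
$$\sum_{B_{R/4}}H\le C\Big(\sum_{|x|>R/4-1}H\Big)^{1/2}\longrightarrow0 .$$
Thus $\nu'=\nu$ for both choices of $h$, and $\nabla^-S$ is constant. ∎

The next lemma is the only place where the growth hypothesis enters the proof of Theorem 2. An exponential weight takes the place of a comparison principle.

**Lemma 4.** *Let $S$ be edge-free with subexponential growth, and let $0<\mu\le1/4$. Suppose that, along a sequence $R\to\infty$,*
$$\psi(x)\le(1-4\mu)R\qquad\text{whenever }\big||x|-R\big|\le2 .$$
*Then $S$ is affine.*

*Proof.* Set $\chi(x)=\psi(x)-(1-2\mu)|x|+\mu R$. By (4), $|\nabla_i^+\chi|\le2$ and $|\psi(x)|\le\sqrt2|x|$. Hence
$$\chi\ge0\ \text{ on }B_{\mu R/3},\qquad \chi\le2-\mu R\ \text{ for }\big||x|-R\big|\le2. \tag{9}$$
The norm of the forward gradient of $|x|$ tends to $1$ at infinity. So there is $r_0=r_0(\mu)$ such that
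$$q\cdot\nabla^+\chi\ge|q|^2-(1-\mu)=\mu-W^{-2}\qquad\text{for }|x|\ge r_0 .$$

Let $\lambda=\mu/8$ and $f(t)=\lambda^{-1}\log(1+e^{\lambda t})$. Then
$$0<f(t)\le\lambda^{-1}e^{\lambda t},\qquad0<f'<1,\qquad0\le f''\le\lambda f',$$
and $f'(t)\ge1/2$ for $t\ge0$. Taylor's formula gives
$$|\nabla_i^+f(\chi)-f'(\chi)\nabla_i^+\chi|\le2\lambda e^{2\lambda}f'(\chi).$$
Since $|q_1|+|q_2|\le\sqrt2$ and $2\sqrt2\,\lambda e^{2\lambda}\le\mu/2$, we obtain
$$Wq\cdot\nabla^+f(\chi)\ge\tfrac\mu2f'(\chi)W-1\qquad\text{for }|x|\ge r_0. \tag{10}$$

Use (5) with $\Phi=f(\chi)\mathbf 1_{B_R}$, and split the sum into four regions.

- For $|x|<r_0$, the terms are bounded independently of $R$, because $f'<1$.
- For $r_0\le|x|\le R-1$, we have $\nabla^+\Phi=\nabla^+f(\chi)$, and (10) applies.
- For $R-1<|x|\le R+1$, (9) gives $|\nabla^+\Phi|\le Ce^{-\lambda\mu R}$, while $W\le e^{o(R)}$. These terms sum to $o(1)$.
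- For $|x|>R+1$, the terms vanish.

Therefore $\sum_{B_{R-1}}f'(\chi)W\le CR^2$. By (9), $\sum_{B_{\mu R/3}}W\le CR^2$, and Lemma 3 applies. ∎

**Theorem 2.** *Let $S$ be edge-free with subexponential growth. Suppose that, for some $K>0$, at least one of the sets*
$$Z_1=\{x:|\nabla^-S(x)|\le K\},\qquad Z_2=\{x:|S(x)|\le K(1+|x|)\}$$
*has positive upper density. Then $S$ is affine.*

By Theorem 1(ii), the growth hypothesis cannot be relaxed to $|S|\le Ce^{\varepsilon|x|}$ for any $\varepsilon>0$, even when both sets contain a half-plane.

*Proof.* Assume that $S$ is not affine, and let $R_k\to\infty$ be arbitrary. It suffices to find a subsequence along which both sets have $o(R_k^2)$ points in $B_{R_k}$.

*Step 1: rescaling.* Put $\psi_k(z)=\psi(\lfloor R_kz\rfloor)/R_k$ and $q_k(z)=q(\lfloor R_kz\rfloor)$ for $z\in\mathbb R^2$. By (4),
$$|\psi_k(z)-\psi_k(z')|\le\sqrt2|z-z'|+2/R_k .$$
So a subsequence converges locally uniformly to a function $\Psi$ with $\Psi(0)=0$. The $q_k$ are difference quotients of $\psi_k$ with step $1/R_k$, so they converge weakly in $L^2_{\rm loc}$ to $\nabla\Psi$. Since $|q_k|\le1$, the function $\Psi$ is $1$-Lipschitz.

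*Step 2: the limit is linear.* If $\max_{|z|=\rho}\Psi<\rho$ for some $\rho>0$, then Lemma 4 applies with $R=\rho R_k$ and a small $\mu$, and $S$ is affine. The same argument applies to $-S$, whose conjugate is $-\psi$. Hence, for every $\rho>0$, there are points $z^\pm_\rho$ with $|z_\rho^\pm|=\rho$ and $\Psi(z^\pm_\rho)=\pm\rho$.

We now use the familiar Busemann-function argument. The Lipschitz bound gives
$$\rho-|z-z_\rho^+|\le\Psi(z)\le|z-z_\rho^-|-\rho .$$
Let $\rho\to\infty$ along a sequence for which $\pm z_\rho^\pm/\rho\to\omega^\pm$. Then $\omega^+\cdot z\le\Psi(z)\le\omega^-\cdot z$ for all $z$. This forces $\omega^+=\omega^-=:\omega$ and $\Psi(z)=\omega\cdot z$, where $|\omega|=1$.

By (4), $|q-\omega|^2+W^{-2}=2(1-q\cdot\omega)$. The weak convergence $q_k\rightharpoonup\omega$ therefore gives
$$\sum_{B_{R_k}}\big(|q-\omega|^2+W^{-2}\big)=o(R_k^2). \tag{11}$$
This proves the claim for $Z_1$.

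*Step 3: the set $Z_2$.* Write $R=R_k$ and fix $\Lambda\ge1$. By (11), there is an index $i$ such that all but $o(R^2)$ points of $B_R$ satisfy $|p_i|\ge1/2$ and $W\ge2\Lambda$. Call these points good. At a good point, $|\nabla_i^-S|\ge\Lambda$.

Let $T$ denote truncation to the interval $[-(2K+1)R,(2K+1)R]$. Since $T$ is nondecreasing, both terms of $p\cdot\nabla^-T(S)$ are nonnegative. If $R\ge\Lambda$, then at every good point of $Z_2\cap B_R$ we have $|\nabla_i^-T(S)|\ge\Lambda$, and so $p\cdot\nabla^-T(S)\ge\Lambda/2$.

Take $0\le\zeta\le1$ with $\zeta=1$ on $B_R$, $\zeta=0$ outside $B_{2R}$, and $|\nabla^-\zeta|\le C/R$. Applying (3) with $\varphi=\zeta T(S)$ gives
$$\sum_{B_R}p\cdot\nabla^-T(S)\le C(2K+1)R^2 .$$
Thus $|Z_2\cap B_R|\le C(2K+1)R^2/\Lambda+o(R^2)$, with $C$ independent of $\Lambda$. Letting $\Lambda\to\infty$ completes the proof. ∎

For straight edges, no density hypothesis is needed.

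**Theorem 3.** *For the indicator (2), a non-affine edge-free straight edge $U(m\cdot x)$ exists if and only if*
$$m\notin\{\pm(1,0),\ \pm(0,1),\ \pm(1,1)\}.$$
*Every edge-free straight edge of subexponential growth is affine.*

*Proof.* The coefficients of $\nabla^-$ are $(1,1)$, $(-1,0)$ and $(0,-1)$, located at $0$, $-e_1$ and $-e_2$. Also $a=m/|m|$. So Assumption 1 holds exactly when $m_1m_2(m_1-m_2)\neq0$, and then Theorem 1 gives existence.

For the listed orientations, $A$ has a single nonzero coefficient, equal to $a$. Then $F=s/\sqrt{1+s^2}$, and constant flux forces constant slope.

Now let $F\equiv c$, with subexponential growth. Replacing $S$ by $-S$ if necessary, assume $c\ge0$. If $c\ge1$, Lemma 1 gives $P\equiv a$, which contradicts $|P|<1$. Hence $c<1$.

Let $\eta(k)=e^{-\tau|k|}$ with $0<\tau\le1$. All the sums below converge. Moving the convolution from $s$ to the other factor gives
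$$\sum\eta\,(W-W^{-1})=\sum\eta\,P\cdot As=c\sum\eta s+O\Big(\tau\sum\eta|s|\Big),$$
$$\sum\eta s=\sum\eta\,a\cdot As+O\Big(\tau\sum\eta|s|\Big).$$
Choose $z\in\mathbb Z^2$ with $m\cdot z=1$. Summing differences along a lattice path from $x$ to $x+z$ bounds $|s(k)|$ by a constant times finitely many nearby values of $W$. So $\sum\eta|s|\le C\sum\eta W$.

Since $a\cdot As\le W$, it follows that
$$(1-c-C\tau)\sum\eta W\le\sum\eta\le3/\tau .$$
For small $\tau$, this gives $\sum_{|k|\le1/\tau}W(k)\le C/\tau$. Hence $\sum_{B_R}W\le CR^2$ for large $R$, and Lemma 3 applies. ∎

## V. Numerical Examples

### A. An undetected 45-degree edge

The failure of Bernstein's theorem for (2) can also be checked directly. Let $S=U(x_1-x_2)$, and put
$$t_k=U(k+1)-U(k),\qquad N_k=\sqrt{1+t_{k-1}^2+t_k^2}.$$
By (6), $S$ is edge-free if
$$t_k\Big(\frac1{N_k}+\frac1{N_{k+1}}\Big)=\frac43\qquad\text{for all }k. \tag{12}$$

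Start from $t_{-1}=t_0=3$. If $2<t_{k-1}\le t_k$, then
$$\frac23<\frac{t_k}{\sqrt{1+2t_k^2}}\le\frac{t_k}{N_k}<1 .$$
Equation (12) then prescribes a value of $t_k/N_{k+1}$ in $(1/3,2/3)$. This determines a unique positive $t_{k+1}$, and it lies in $(t_k,3t_k)$. The recursion therefore continues forever, and setting $t_{-1-k}=t_k$ solves (12) on all of $\mathbb Z$.

**Table II. Increments of the edge defined by (12), rounded.**

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $t_k$ | 3.0 | 3.4 | 4.4 | 6.6 | 11.1 | 20.5 | 40.1 |

Across fifteen diagonals, this profile rises by about 178 intensity units and its slope varies thirteenfold, yet its label is exactly zero. In the continuum, a straight edge with $G=0$ is affine even locally. The effect is therefore caused by the grid.

### B. Other choices of the gradient

If the forward divergence of [1] is paired with a central or forward gradient, bounded counterexamples already exist.

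With the central gradient, the checkerboard $(-1)^{x_1+x_2}$ has zero gradient and hence zero label.

With the forward gradient, take $S=U(x_1-x_2)$ with $U(k+2)=-U(k)$. Then $|\nabla^+S|^2=2U(k)^2+2U(k+1)^2$ is constant. The label is thus a constant multiple of
$$U(k+2)-2U(k+1)+2U(k)-2U(k-1)+U(k-2)=0 .$$
So 45-degree stripes of period four are undetected at every contrast.

## VI. Conclusion

Discretizing the curvature label of [1] creates entire edge-free images that have no continuous counterpart, and no scheme in Definition 1 avoids them. For the standard planar scheme, exponential growth is the exact threshold for straight edges. It is also the exact threshold for images whose gradient is bounded, or whose values are linearly bounded, on a positive fraction of the pixels.

We have not removed the density hypothesis from Theorem 2 for general images, and we have proved rigidity only for the scheme (2). Any remaining non-affine solution of subexponential growth would have both $|\nabla^-S|$ and $|S(x)|/|x|$ tending to infinity outside a set of density zero. Whether such a solution exists is left open.

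## References

[1] C. Huang, Z. Wu, and T. Zeng, "Edge-guided low-light image enhancement with inertial Bregman alternating linearized minimization," arXiv:2403.01142, 2024.

[2] F. Fang, J. Li, and T. Zeng, "Soft-edge assisted network for single image super-resolution," *IEEE Trans. Image Process.*, vol. 29, 2020.

[3] S. Bernstein, "Über ein geometrisches Theorem und seine Anwendung auf die partiellen Differentialgleichungen vom elliptischen Typus," *Math. Z.*, vol. 26, 1927.

[4] J. Simons, "Minimal varieties in Riemannian manifolds," *Ann. of Math.*, vol. 88, 1968.

[5] E. Bombieri, E. De Giorgi, and E. Giusti, "Minimal cones and the Bernstein problem," *Invent. Math.*, vol. 7, 1969.

[6] Y. Yang, "A growth gap for anisotropic minimal graphs," arXiv:2609.08972, 2026.

[7] Z. He and B. Hua, "On area-minimizing subgraphs in integer lattices," arXiv:2406.13277, 2024.

[8] L. Buhovsky, A. Logunov, E. Malinnikova, and M. Sodin, "A discrete harmonic function bounded on a large portion of $\mathbb Z^2$ is constant," arXiv:1712.07902, 2017.

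[9] A. Chambolle, "An algorithm for total variation minimization and applications," *J. Math. Imaging Vision*, vol. 20, 2004.

[10] L. Condat, "Discrete total variation: New definition and minimization," *SIAM J. Imaging Sci.*, vol. 10, 2017.

[11] C. Caillaud and A. Chambolle, "Error estimates for finite differences approximations of the total variation," *IMA J. Numer. Anal.*, vol. 43, 2023.

[12] E. Calabi, "Examples of Bernstein problems for some nonlinear equations," *Proc. Sympos. Pure Math.*, vol. 15, 1970.

[13] P. Collin and R. Krust, "Le problème de Dirichlet pour l'équation des surfaces minimales sur des domaines non bornés," *Bull. Soc. Math. France*, vol. 119, 1991.
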